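# Optimal Parallel Time for Finite-Sum Composition Optimization with Limited Bandwidth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel methods for composition optimization exchange values of the inner function, and often its Jacobian, in addition to the parameter. We show that exchanging inner values is unavoidable and determine what it costs. For strongly convex finite-sum problems in high dimension, we find the optimal running time, up to logarithmic factors, in both the shared-memory and the master-worker architecture. The lower bounds hold for all randomized algorithms and all message encodings. For large inner dimension they hold even with a single convex outer function. They give the number of workers at which linear speedup ends. In particular, on a machine that parallelizes ordinary finite sums well, a composition problem can admit only polylogarithmic speedup, even if every worker has all the data. The matching upper bounds come from a nested accelerated variance reduced method that never transmits a Jacobian.

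## 1 Introduction

Finite-sum composition optimization is the problem

$$
\min_{x\in X} f(x):=F(G(x)),\qquad F=\frac1n\sum_{i=1}^nF_i,\quad G=\frac1n\sum_{j=1}^nG_j, \tag{1}
$$

with smooth components $G_j:\mathbb R^{d_1}\to\mathbb R^{d_2}$ and $F_i:\mathbb R^{d_2}\to\mathbb R$. Policy evaluation and mean-variance portfolio selection are standard examples. In both, the inner dimension $d_2$ typically exceeds $d_1$. We study strongly convex $f$ with condition number $\kappa$.

Stochastic methods for composition problems were developed by Wang et al. (2017). With variance reduction, Lian et al. (2017) solve (1) in $\tilde O(n+\kappa^3)$ queries. Later bounds include $\tilde O(n+\kappa^{2.5})$ (Xu and Xu 2019) and $\tilde O(n+\sqrt n\,\kappa)$ (Zhang and Xiao 2019). Catalyst acceleration (Lin et al. 2015) of the last bound leads to the rate $n+n^{3/4}\sqrt\kappa$, which is familiar from sums of nonconvex functions (Shalev-Shwartz 2016; Zhou and Gu 2019).

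Shen et al. (2018) asked how well (1) can be parallelized. They gave asynchronous algorithms for shared memory and for a master with workers, and they analyzed speedup by counting updates. Every epoch of these algorithms begins by aggregating and distributing $G(x)$ and its $d_2\times d_1$ Jacobian. The analysis does not charge for this traffic. Whether it can be avoided, and how much speedup remains once it is charged, was left unanswered.

The closest lower bounds do not answer these questions. Khanduri et al. (2023) show that one algorithm, federated averaging, fails when inner values are shared too rarely. The bit lower bounds of Tsitsiklis and Luo (1987) and Korhonen and Alistarh (2021) concern ordinary sums and do not capture the dependence on $\kappa$. Lin et al. (2023) count vectors for span-type methods. Tyurin (2025) limits the scalability of nonconvex stochastic optimization for zero-respecting methods with random sparsification.

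This paper answers both questions. Let $W$ be the number of workers. Suppose a query takes one unit of time and a link carries $\beta$ bits per unit. Put

$$
\theta=\frac{\max\{d_1,d_2\}}{\beta},\qquad K_m=1+\frac{\sqrt\kappa}{m^{1/4}},\qquad Q(m)=mK_m=m+m^{3/4}\sqrt\kappa .
$$

Thus $\theta$ is roughly the time needed to move one vector, and $Q(n)$ is the sequential rate above. Our contributions concern the terms that involve $\theta$. For $d_2\ge d_1$ in high dimension, they are as follows.

- With shared memory, the optimal time is
$$\tilde\Theta\big(Q(n)/W+Q(\min\{n,\lceil\theta\rceil\})\big).$$
The part that cannot be parallelized costs as much as a sequential problem with $\theta$ components.
- With a master and partitioned data, the optimal time is
$$\tilde\Theta\big(Q(n)/W+\sqrt\kappa+\theta\,Q(W)\big),$$
and the optimal number of bits is $\tilde\Theta\big(d_2(W+W^{3/4}\sqrt\kappa)\big)$.
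- Both lower bounds follow from one reduction. For every $m\le n$, solving (1) requires $\Omega(K_m)$ successive approximate summations of $m$ vectors of the inner dimension.

**Notations.** $\|\cdot\|$ is the Euclidean or spectral norm, $B(z,r)$ is a closed ball, and $\Pi_A$ is the projection onto $A$. A map is $L$-smooth if its derivative is $L$-Lipschitz. $C$ denotes a sufficiently large absolute constant that may change between uses. A tilde hides powers of $\log(n\kappa d_1d_2W/\epsilon)$.

## 2 Preliminary: Machines and Recursive Estimators

Time runs in slots. In each slot a worker makes at most one query and then communicates. A query returns $(G_j(x),\nabla G_j(x))$ or $(F_i(y),\nabla F_i(y))$, at an index and a point chosen by the worker. Local computation, local memory and shared randomness are free. Messages are arbitrary bit strings, and $\beta\ge1$ is an integer.

- **Shared memory.** Every worker can query every component. Each worker reads or writes at most $\beta$ bits of shared memory per slot.
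- **Master-worker.** Here $2\le W\le n$. The indices are split into $W$ blocks whose sizes differ by at most one, and each worker can query only its own block. The master holds no data. It exchanges at most $\beta$ bits per slot in total, and it chooses the worker and the direction of each bit.

We call worker 1, or the master, the *leader*. Let $T_{\rm sh}(W)$ and $T_{\rm mw}(W)$ be the least numbers of slots in which the leader can output $\hat x\in X$ with $f(\hat x)-\min_Xf\le\epsilon$. This must hold with probability at least $2/3$ on every instance that satisfies the assumptions of Section 4.1. We take $\epsilon\le1$. An asynchronous algorithm must also work when its workers happen to run in lockstep, so the lower bounds apply to it.

Our algorithms use the recursive estimator of Nguyen et al. (2017) and Fang et al. (2018), which Zhang and Xiao (2019) applied to compositions. A *state* is a tuple $S=(x,y,q,g)$. Let $\bar q=\Pi_{B(0,1)}q$, and define

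$$
\operatorname{err}(S)=\|y-G(x)\|+\|q-\nabla F(y)\|+\|g-\nabla G(x)^T\bar q\|.
$$

A state can be updated in two ways. A *snapshot* at $x$ computes $y=G(x)$, $q=\nabla F(y)$ and $g=\nabla G(x)^T\bar q$ by three full averages. A *move* to $x'$ with batch size $b$ computes, in this order,

$$
\begin{aligned}
y'&=y+\operatorname{avg}_j\,[G_j(x')-G_j(x)],\\
q'&=q+\operatorname{avg}_i\,[\nabla F_i(y')-\nabla F_i(y)],\\
g'&=g+\operatorname{avg}_j\,[\nabla G_j(x')^T\bar q'-\nabla G_j(x)^T\bar q].
\end{aligned}\tag{2}
$$

Each average uses $b$ fresh independent uniform indices. Put $\ell=\log_2(4\kappa/\epsilon)$. To allow for rounding, every average in a snapshot or a move may carry an additive error of norm at most $\zeta=2^{-C\ell}$.

## 3 Our Algorithms

The nested accelerated variance reduced method (NAVR) has one parameter $m\in\{1,\dots,n\}$. It stacks three accelerated proximal point loops, in the spirit of Catalyst and of gradient sliding (Kovalev et al. 2022). The middle loop keeps large batches infrequent, and the innermost loop needs only small ones. Set

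$$
\sigma_0=1/\kappa,\quad \sigma_1=\max\{2\sigma_0,n^{-1/2}\},\quad \sigma_2=\max\{2\sigma_1,m^{-1/2}\},\quad \sigma_3=12,
$$

$$
P_l(a)=\arg\min_{x\in X}\Big\{f(x)-\frac{\|x\|^2}{2\kappa}+\frac{\sigma_l}2\|x-a\|^2\Big\}.
$$

Then $P_0(0)$ solves (1). Algorithm 1 halves a known bound on the distance to $P_l(a)$.

> **Algorithm 1.** $\mathrm{Halve}_l(a,z,r,S)$
>
> **Input:** a center $a$, a point $z$ and a radius $r$. If $l\ge1$, also a private copy of a state $S=(z,y,q,g)$.
>
> 1. If $l=3$, return $\Pi_{B(z,r)}\Pi_X\big(a-(g-z/\kappa)/\sigma_3\big)$.
> 2. Set $\sigma=\sigma_l$, $\Lambda=\sigma_{l+1}-\sigma_l$, $N=\lceil8\sqrt{\Lambda/\sigma}\rceil$ and $\bar x_0=v_0=z$.
> 3. For $t=1,\dots,N$, with $\alpha_t=2/(t+1)$:
>    - Set $x_t=(1-\alpha_t)\bar x_{t-1}+\alpha_tv_{t-1}$, $z'=x_t$ and $r'=12r/t$.
>    - While $r'>\sigma r/(64\Lambda)$:
>      - If $l=0$, let $S$ be a snapshot at $z'$. Otherwise move $S$ to $z'$ with batch size $b_t=\lceil C\ell^3/(\sigma^2t)\rceil$.
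>      - Set $z'\leftarrow\mathrm{Halve}_{l+1}\big((\sigma a+\Lambda x_t)/\sigma_{l+1},\,z',\,r',\,S\big)$ and $r'\leftarrow r'/2$.
>    - Set $v_t=\Pi_{B(z,r)}\big(v_{t-1}-\frac t2(x_t-z')\big)$ and $\bar x_t=(1-\alpha_t)\bar x_{t-1}+\alpha_tv_t$.
> 4. Return $\bar x_N$.

NAVR starts from $z=0$ and $r=\kappa$. While $r>\epsilon$, it sets $z\leftarrow\mathrm{Halve}_0(0,z,r)$ and $r\leftarrow r/2$. It outputs $\Pi_Xz$. The leader runs this recursion and delegates only the averages.

### 3.1 NAVR-Shared

Take $m=m_\theta:=\min\{n,\lceil\theta\rceil\}$. If $m=n$, the leader does everything alone. Otherwise all workers share the averages at levels 0 and 1. The leader posts the arguments, each worker sums an equal part of the batch, and the partial sums are added along a binary tree. The leader computes the averages at level 2 alone.

### 3.2 NAVR-Distributed

Take $m=W$. For a sampled average, the master draws the number of indices that fall in each block. It sends that count and the arguments to each worker whose count is nonzero. These workers sample within their blocks and return partial sums. A full average involves every worker.

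## 4 Theoretical Analysis

### 4.1 The Shared-Memory Architecture

**Assumption 1 (Bounded and Lipschitz Gradients).** Every $F_i$ and every $G_j$ is $1$-Lipschitz and $1$-smooth, and $\|G_j(0)\|\le1$.

**Assumption 2 (Strong Convexity).** $X$ is a known ball centered at $0$, and $f$ is $1/\kappa$-strongly convex on $X$, where $\kappa\ge1$.

These are the usual assumptions in convenient units. Given Lipschitz constants $B_F,B_G$, smoothness constants $L_F,L_G$ and strong convexity $\mu_f$, rescaling $x$, $y$ and $f$ gives this form with $\kappa=\max\{B_G^2L_F,B_FL_G\}/\mu_f$. A larger bound on $\|G_j(0)\|$ only adds its logarithm to the bits per coordinate. A bounded domain is needed because $f$ is both Lipschitz and strongly convex. Indeed, the assumptions force the radius of $X$ to be at most $\kappa$.

Three lemmas give the cost and the correctness of NAVR.

**Lemma 1.** Levels 0 and 1 together make $\tilde O(K_m)$ updates, of total batch size $\tilde O(Q(n))$. Level 2 makes $\tilde O(\sqrt\kappa)$ updates, of total batch size $\tilde O(Q(m))$. Messages need $\tilde O(1)$ bits per coordinate.

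**Lemma 2.** Let $\gamma_l=2^{7l-23}$. With probability at least $0.9$, in every call at a level $l\in\{1,2\}$ with radius $r$, $\operatorname{err}(S)$ never exceeds its initial value by more than $\gamma_l\sigma_lr$.

**Lemma 3.** On the event of Lemma 2, NAVR returns an $\epsilon$-optimal point.

For the lower bounds we assume

$$
\kappa\ge C,\qquad \epsilon\le\frac1{Cn},\qquad d_2\ge d_1\ge C(n+\kappa^2)\log(n\kappa Wd_2). \tag{3}
$$

We reduce optimization to a *summation game*. Split the indices into $m$ groups whose sizes differ by at most one. Let $\lambda_g\in[\frac1{2m},\frac2m]$ be the fraction of indices in group $g$, and let $d=\lfloor d_2/2\rfloor$. Draw independent *shares* $v_g\sim N(0,I_d/d)$, and call $p=\sum_g\lambda_gv_g$ the *key*.

The machine starts in any fixed state. An inner query returns the share of the group of its index. An outer query returns nothing and is a guess $\hat p\in\mathbb R^d$. The guess *hits* if $\|\hat p-p\|\le2^{-11}/\sqrt m$. The game is *$t$-hard* if, for every strategy, the guess of any given worker in any given one of the first $t$ slots hits with probability at most $2^{1-d}$.

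**Lemma 4.** Assume (3). If the game with $m$ groups is $t$-hard and $t\le nWd_2$, then solving (1) takes at least $tK_m/C$ slots. The hard instances have $F_1=\dots=F_n$. If $d_2\ge Cd_1^4$, this function can be taken to be convex.

In the hard instance, $f$ is a convex chain with curvature $m^{-1/2}$, which leaves room for about $K_m$ hidden directions. The inner function computes a nonconvex version of the chain that is flat in the next hidden direction. The outer function adds the correction that restores convexity, but only near the current key. The true value $G(x)$ contains the key whenever the correction is needed. An algorithm must therefore assemble the key before it can learn the next direction.

**Lemma 5.** In either architecture, the game is $t$-hard if $W(t-1)\le m/2$. With shared memory, it is also $t$-hard if $t-1\le\min\{m/2,\,d/\beta\}$.

Together these lemmas determine the optimal time.

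**Theorem 1.** Under Assumptions 1 and 2, NAVR-Shared runs in $\tilde O\big(Q(n)/W+Q(m_\theta)\big)$ slots. Under (3),

$$
T_{\rm sh}(W)\ge\frac1C\Big(\frac{Q(n)}W+Q(m_\theta)\Big).
$$

If $d_2\ge Cd_1^4$, the lower bound holds already for a single convex outer function.

**Corollary 1.** Under (3), the best possible speedup is

$$
T_{\rm sh}(1)/T_{\rm sh}(W)=\tilde\Theta\big(\min\{W,\;Q(n)/Q(m_\theta)\}\big).
$$

In particular, it is at most polylogarithmic when $d_2\ge n\beta$.

To see the role of composition, take $\beta\ge d_1$. An ordinary finite sum has $G_j(x)=x$, so $\theta\le1$, and Theorem 1 solves it in $\tilde O(Q(n)/W)$ slots for all $W\le n^{3/4}$. A composition problem with the same $n,\kappa,d_1$ and with $d_2\ge n\beta$ needs $\Omega(Q(n))$ slots on the same machine, for every $W$ allowed by (3).

### 4.2 The Master-Worker Architecture

With partitioned data, assembling one key costs about one vector per worker.

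**Lemma 6.** Let the $m=W$ groups be the workers' blocks. The game is $t$-hard if $\beta(t-1)\le Wd$.

**Theorem 2.** Under Assumptions 1 and 2, NAVR-Distributed runs in $\tilde O\big(Q(n)/W+\sqrt\kappa+\theta Q(W)\big)$ slots. Under (3),

$$
T_{\rm mw}(W)\ge\frac1C\Big(\frac{Q(n)}W+\sqrt\kappa+\theta\,Q(W)\Big).
$$

If $d_2\ge Cd_1^4$, the lower bound holds already for a single convex outer function.

**Corollary 2.** Assume (3) with $\log(n\kappa Wd_2N_q)$ as the logarithm. Any algorithm that solves (1) with at most $N_q$ queries exchanges $\Omega(d_2Q(W))$ bits in the worst case, whatever its running time. NAVR-Distributed exchanges $\tilde O(d_2Q(W))$ bits.

For $1\le\theta\le n$, the table gives the largest $W$ for which time $\tilde O(Q(n)/W)$ is attainable, up to logarithmic factors.

| | constant $\kappa$ | $\kappa\ge\sqrt n$ |
|---|---|---|
| Shared memory | $n/\theta$ | $(n/\theta)^{3/4}$ |
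| Master-worker | $(n/\theta)^{1/2}$ | $n^{3/7}\theta^{-4/7}$ |

## 5 Conclusion

We have determined the parallel time of strongly convex finite-sum composition optimization in two architectures. Inner values must be exchanged, Jacobians need not be, and the inner dimension decides where linear speedup ends.

The bounds match up to logarithmic factors in the regime (3), for workers of equal speed. We do not settle small $d_1$, or the case $d_2\ll d_1$. The optimal time also remains open for a master-worker system in which every worker stores all the data.

## Appendix A: Some Basic Lemmas

**Lemma 7** (Pinelis 1994)**.** Let $M_k$ be a martingale in a Euclidean space with $M_0=0$ and $\|M_k-M_{k-1}\|\le c_k$. Then $\Pr(\max_k\|M_k\|\ge a)\le2\exp\big(-a^2/(2\sum_kc_k^2)\big)$.

Call a random vector in $\mathbb R^d$ *$s$-spread* if it has a density bounded by $(2\pi s/d)^{-d/2}$. For example, $N(0,sI_d/d)$ is $s$-spread.

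**Lemma 8.**

1. An $s$-spread vector lies in a given ball of radius $r$ with probability at most $(er^2/s)^{d/2}$.
2. A sum of independent $s_g$-spread vectors is $(\sum_gs_g/e)$-spread.

Part 1 holds because the ball has volume at most $(2\pi er^2/d)^{d/2}$. Part 2 is the inequality of Bobkov and Chistyakov (2014) for maxima of densities.

**Lemma 9** (Wells 1973; Le Gruyer 2009; Azagra et al. 2018)**.** Let $A\subseteq\mathbb R^N$. Suppose $E:A\to\mathbb R$ and $\Gamma:A\to\mathbb R^N$ satisfy, for all $a,a'\in A$,

$$
\|\Gamma(a)-\Gamma(a')\|\le L\|a-a'\|,\qquad |E(a')-E(a)-\langle\Gamma(a),a'-a\rangle|\le L\|a-a'\|^2 .
$$

Then $E$ has a $CL$-smooth extension to $\mathbb R^N$ whose gradient on $A$ is $\Gamma$. The constant does not depend on $N$, and the extension is given by an explicit formula.

## Appendix B: Analysis for Section 4.1

**Proof of Lemma 1.** All radii, loop lengths and batch sizes are deterministic. There are $O(\ell)$ calls at level 0. A call at level $l\le2$ makes $O(\ell)$ updates per iteration, hence $O(\ell\sqrt{\sigma_{l+1}/\sigma_l})$ in all, and as many recursive calls. So level $l$ makes $\tilde O(\sqrt{\kappa\sigma_{l+1}})$ updates in total. For $l=0,1,2$ this is $\tilde O(K_n)$, $\tilde O(K_m)$ and $\tilde O(\sqrt\kappa)$.

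A snapshot has batch size $n$. A call at level $l\in\{1,2\}$ has total batch size $\tilde O(N+\sigma_l^{-2})$, where $\sigma_1^{-2}\le n$ and $\sigma_2^{-2}\le m$. The stated totals follow.

Every call returns a point of $B(z,r)$, and $x_t,\bar x_t,v_t$ also lie in this ball. Thus $\|x_{t+1}-x_t\|\le8r/t$, and $z'$ stays within $24r/t$ of $x_t$. The while loop runs at least once per iteration. Consequently,

$$
\text{every move in iteration }t\text{ has length at most }s_t=64r/t. \tag{4}
$$

All radii lie between $2^{-O(\ell)}$ and $O(\kappa)$. Hence all transmitted arguments and normalized partial sums have norm $2^{O(\ell)}$. The summands are Lipschitz in their arguments, so $\tilde O(1)$ bits per coordinate keep the error of each average below $\zeta$. ∎

**Proof of Lemma 2.** Consider a move in iteration $t$. Since $\zeta\le s_t$, (4) gives $\|y'-y\|\le2s_t$ and $\|q'-q\|\le3s_t$. Every summand in (2) therefore has norm at most $4s_t$.

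Each of the three vectors in $\operatorname{err}(S)$ equals its initial value plus a martingale plus rounding errors. A sample in iteration $t$ contributes a martingale increment of norm at most $8s_t/b_t$. Over the whole call, the squares of these bounds sum to

$$
O(\ell)\sum_{t\le N}\frac{s_t^2}{b_t}=O\Big(\frac{\sigma_l^2r^2}{C\ell}\Big),
$$

where $C$ is the constant in $b_t$. By Lemma 7, all three martingales stay below $\gamma_l\sigma_lr/6$, except with probability $6e^{-\Omega(C\ell)}$. The rounding errors total $O(\ell N\zeta)\le\gamma_l\sigma_lr/2$. A union bound over the $2^{O(\ell)}$ calls finishes the proof. ∎

**Proof of Lemma 3.** We prove the following claim by downward induction on $l$.

*Suppose that $\|z-P_l(a)\|\le r$ and, if $l\ge1$, that $\operatorname{err}(S)\le\gamma_l\sigma_lr$. Then the output is within $r/2$ of $P:=P_l(a)$.*

For $l=3$, optimality gives $P=\Pi_X\big(a-(\nabla f(P)-P/\kappa)/12\big)$. The function $f$ is $2$-smooth, and $\|g-\nabla f(z)\|\le\operatorname{err}(S)\le3r$. So the output is within $(3r+3r)/12=r/2$ of $P$.

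For $l\le2$, let $\psi$ be the $\Lambda$-smooth Moreau envelope of the $\sigma$-strongly convex function that $P$ minimizes, with the constraint included. It is convex, and since $\Lambda\ge\sigma$,

$$
\psi(x)-\psi(P)\ge\frac\sigma4\|x-P\|^2,\qquad
\nabla\psi(x)=\Lambda\Big(x-P_{l+1}\Big(\frac{\sigma a+\Lambda x}{\sigma_{l+1}}\Big)\Big).
$$

After every update in the call, $\operatorname{err}(S)\le2\gamma_l\sigma r$. This follows from Lemma 2 if $l\ge1$, and from $\operatorname{err}(S)\le3\zeta$ if $l=0$. Every recursive call has $r'>\sigma r/(64\Lambda)$, so $2\gamma_l\sigma r\le\gamma_{l+1}\sigma_{l+1}r'$. Its hypothesis on the state is therefore satisfied.

Put $\Delta_t=\psi(\bar x_t)-\psi(P)$. We show by induction on $t\ge1$ that

$$
\Delta_t\le\frac{2\Lambda r^2}{t(t+1)}+\frac{\sigma r^2}{32}. \tag{5}
$$

First we check that $\|\nabla\psi(x_t)\|\le12\Lambda r/t$. This is clear for $t=1$. For $t\ge2$, (5) at $t-1$ and $N\le9\sqrt{\Lambda/\sigma}$ give $\Delta_{t-1}\le8\Lambda r^2/(t-1)^2$. Hence $\|\nabla\psi(\bar x_{t-1})\|\le\sqrt{2\Lambda\Delta_{t-1}}\le8\Lambda r/t$, and the bound follows from $\|x_t-\bar x_{t-1}\|\le4r/t$.

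So the while loop starts with a valid radius. By the claim at level $l+1$, it ends with

$$
\|\Lambda(x_t-z')-\nabla\psi(x_t)\|\le\sigma r/64 .
$$

The rest is the usual analysis of acceleration with inexact gradients (d'Aspremont 2008). Smoothness and convexity give

$$
\Delta_t\le(1-\alpha_t)\Delta_{t-1}+\alpha_t\Big[\langle\nabla\psi(x_t),v_t-P\rangle+\frac{\Lambda}{t+1}\|v_t-v_{t-1}\|^2\Big].
$$

Let $D_t=\|v_t-P\|^2\le4r^2$. The projection inequality gives

$$
\langle\Lambda(x_t-z'),v_t-P\rangle\le\frac\Lambda t\big(D_{t-1}-D_t-\|v_t-v_{t-1}\|^2\big).
$$

Combining the last three displays,

$$
\frac{t(t+1)}2\Delta_t\le\frac{t(t-1)}2\Delta_{t-1}+\Lambda(D_{t-1}-D_t)+\frac{t\sigma r^2}{32}.
$$

Summing proves (5). At $t=N$ we get $\Delta_N\le\sigma r^2/16$, so $\|\bar x_N-P\|\le r/2$. This proves the claim.

NAVR thus ends within distance $\epsilon$ of the minimizer, and $f$ is $1$-Lipschitz. ∎

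**Proof of Lemma 4.** We use a smoothed form of the chain of Nemirovski (1994), a radial cutoff as in Carmon et al. (2020), and gates similar to those of Arjevani et al. (2023). Peng et al. (2026) spread a signal of size $n^{-1/2}$ over all components to prove query bounds for ordinary sums. Here the spread signal lies in the inner space and is tested by the outer function. This is what makes $d_2$ appear in the bound.

*Step 1: construction.* Let $\mu=2C_0^3/\kappa\le1/3$, where $C_0$ is an absolute constant fixed below. Set

$$
\eta=\frac1{\sqrt m},\quad K=\max\Big\{1,\Big\lfloor\tfrac15\sqrt{\eta/\mu}\Big\rfloor\Big\},\quad R=25K^{3/2},\quad \delta=\frac{\eta}{2\sqrt K},\quad X=B(0,R).
$$

Then $K\ge K_m/C$, $\mu R\le9$ and $mK^4\le n+\kappa^2$.

Fix a $C^\infty$ function $\phi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[1,\infty)$. For $u\in\mathbb R^K$, put $u_0=3$ and $u^{<k}=(u_1,\dots,u_{k-1},0,\dots,0)$. Define

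$$
h_k(u)=\max_{\pi}\Big\{-\sum_{i\le k}\pi_i(u_i+5i)-\tfrac12\|\pi\|^2\Big\},\qquad h=h_K,
$$

where $\pi$ ranges over the probability simplex in $\mathbb R^k$. Each $h_k$ is convex, $1$-Lipschitz and $1$-smooth. The maximizer has the form $\pi_i=(\tau-u_i-5i)_+$ for some $\tau$, and all its entries are at most one. Therefore

$$
u_i+5i\ge u_{i'}+5i'+1\ \text{ for some }i'\le k\quad\Longrightarrow\quad\pi_i=0. \tag{6}
$$

Define gates and corrections by

$$
\omega_k(u)=\phi(3-u_{k-1})\,\phi\Big(\sum_{i\ge k}(|u_i|-\delta)_+^2\Big),\qquad
\tilde\omega_k=\phi\big(2^{24}(1-\omega_k)^2\big),
$$

$$
e_k(u)=\eta\,\phi(u_k^2/\eta^2)\,\big[h_k(u)-h_k(u^{<k})\big].
$$

Let $D=\lfloor d_1/4\rfloor$, and write $x_{[D]}$ for the first $D$ coordinates of $x$. Draw directions $w_1,\dots,w_K$ uniformly from $\{\pm D^{-1/2}\}^D$, and draw shares $v_{k,g}\sim N(0,I_d/d)$, all independently. Let $U$ have columns $w_k$, and put

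$$
p_k=\sum_g\lambda_gv_{k,g},\qquad \rho(x)=\phi\Big(\frac{\|x\|^2}{4R^2}\Big)x,\qquad u=u(x)=U^T\rho(x)_{[D]},
$$

$$
\chi_k(p)=\phi\Big(2^{24}\frac{\|p-p_k\|^2}{\|p_k\|^2}\Big),\qquad E_k(\xi,p)=\chi_k(p)\,e_k(U^T\xi).
$$

The function $\chi_k$ is supported in $B_k=B(p_k,2^{-12}\|p_k\|)$. With $g(j)$ denoting the group of $j$, the instance is

$$
\begin{aligned}
s(x)&=\eta h(u)-\sum_k\tilde\omega_k(u)e_k(u)+\frac\mu2\|\rho(x)\|^2,\\
G_j(x)&=\Big(x_{[D]},\ s(x),\ \sum_k\omega_k(u)\,v_{k,g(j)}\Big),\\
F_i(\xi,s,p)&=s+\sum_kE_k(\xi,p).
\end{aligned}\tag{7}
$$

Any remaining inner coordinates are zero and are ignored by $F$.

*Step 2: the instance is admissible.* Let $\nu=\sum_g\lambda_g^2\in[\eta^2,2\eta^2]$, and let $c_1\le1$ be a small absolute constant. Let $\mathcal E$ be the event that, for all $k$, all $g$ and all $k'\ne k$,

$$
|\langle w_k,w_{k'}\rangle|\le\frac1{2K},\quad \|v_{k,g}\|\le2,\quad \big|\|p_k\|^2-\nu\big|\le c_1\mu\nu,\quad |\langle p_k,p_{k'}\rangle|\le\tfrac12\|p_k\|\|p_{k'}\|.
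$$

By (3), Hoeffding's inequality and Gaussian tail bounds, $\Pr(\mathcal E)\ge0.99$. On $\mathcal E$ we have $\frac12I\preceq U^TU\preceq\frac32I$ and $\eta/2\le\|p_k\|\le2\eta$. Moreover, the balls $B_k$ are disjoint, and $B_k$ misses the line through $0$ and $p_{k'}$ for $k'\ne k$.

The gates $\omega_k$ and $\tilde\omega_k$ are $C$-Lipschitz and $C$-smooth. Both are supported in

$$
\Omega_k=\Big\{u:\ u_{k-1}\ge2,\ \sum_{i\ge k}u_i^2\le\tfrac94\Big\}.
$$

These closed sets are pairwise disjoint. So, near any point, each sum in (7) has at most one nonzero term.

The bracket in $e_k$ has absolute value at most $|u_k|$. Hence the value, the gradient and the smoothness constant of $e_k$ are $O(\eta^2)$, $O(\eta)$ and $O(1)$. For $\chi_k$ they are $O(1)$, $O(1/\eta)$ and $O(1/\eta^2)$. By the product rule, $E_k$ is bounded by $1$, $C$-Lipschitz and $C$-smooth.

The map $\rho$ is $C$-Lipschitz and $C/R$-smooth, and $\|\rho\|\le2R$. It follows that all quantities in Assumption 1 are at most an absolute constant $C_0$.

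The last block of $G(x)$ is $\sum_k\omega_k(u)p_k$, and $\chi_k$ takes the value $\tilde\omega_k(u)$ there. Since $\rho$ is the identity on $X$, the corrections cancel exactly:

$$
f(x)=\eta\,h(U^Tx_{[D]})+\frac\mu2\|x\|^2\qquad(x\in X).
$$

This function is $\mu$-strongly convex. We claim that

$$
x\in X,\quad u_K(x)<\delta\quad\Longrightarrow\quad f(x)-\min_Xf\ge\eta^2. \tag{8}
$$

Suppose first that $\eta\ge25\mu$. Such an $x$ has $f(x)\ge-\eta(5K+1)$. On the other hand, some point of $X$ with squared norm at most $200K^3$ has $u_i=10K$ for all $i\ge1$. Its value is at most $-\eta(10K+5)+100\mu K^3\le-\eta(6K+5)$, which proves (8).

If $\eta<25\mu$, then $K=1$, and $f$ equals $-\eta u_1+\frac\mu2\|x\|^2$ up to a constant. Its minimizer has norm $\eta/\mu<R$. The gap at $x$ is at least $\eta^2/(2\mu)-\eta^2/2\ge\eta^2$.

Finally, replace $G_j$ by $G_j/C_0$ and $F$ by $F(C_0\,\cdot)/C_0^3$. This divides $f$ by $C_0^3$. Assumptions 1 and 2 then hold, and the gap in (8) exceeds $\epsilon$. Both statements remain true if the strong convexity and the gap are halved, which Step 5 will use. The rescaling does not change the information in a query, so we continue to work with (7).

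*Step 3: truncation.* Let $\mathcal I_k$ be (7) with $u$ replaced by $u^{<k}$ in $G_j$, and with the terms $E_l$ for $l\ge k$ deleted from $F$. It depends only on the directions $w_l$ with $l<k$ and the shares $v_{l,g}$ with $l\le k$. The share $v_{k,g}$ enters only the inner components of group $g$.

Call an inner query *$k$-quiet* if $|u_i|<\delta$ for all $i\ge k$. Call an outer query $k$-quiet if $p\notin B_l$ for all $l\ge k$. We show that a $k$-quiet query has the same answer in $\mathcal I_k$ as in (7). Both conditions are open, so it suffices to compare values. For outer queries this is immediate.

For a quiet inner query, write $u'=u^{<k}$. All gates agree at $u$ and $u'$, and those with index above $k$ vanish. Also $e_l(u)=e_l(u')$ for $l<k$, and $e_k(u')=0$. By (6), $h=h_k$ at both points. Since $|u_k|<\eta/2$, this gives

$$
\eta h(u)-\eta h(u')=e_k(u).
$$

It remains to show that $(1-\tilde\omega_k(u))e_k(u)=0$. If $u_{k-1}\ge3$, then $\tilde\omega_k(u)=1$. Otherwise $k\ge2$, and (6) with $i=k$ and $i'=k-1$ gives $h_k(u)=h_{k-1}(u)=h_k(u')$. So $e_k(u)=0$.

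*Step 4: one direction per phase.* Consider an algorithm that runs for at most $Kt$ slots. Divide time into $K$ phases of $t$ slots. In the *hybrid run*, the queries of phase $k$ are answered by $\mathcal I_k$.

In the hybrid run, an inner query of phase $k$ is independent of $w_i$ for $i\ge k$. By Hoeffding's inequality,

$$
\Pr(|u_i|\ge\delta)\le2\exp\Big(-\frac{\delta^2D}{8R^2}\Big)\le2\exp\Big(-\frac{D}{20000(n+\kappa^2)}\Big).
$$

The same bound applies to $u_K(\hat x)$ for the output $\hat x$.

On $\mathcal E$, each $B_l$ lies in $B(p_l,2^{-11}\eta)$. For $l>k$, the key $p_l$ is independent of every query of phase $k$. By Lemma 8, such a query hits $p_l$ with probability at most $2^{-d}$.

For $l=k$, condition on all randomness except the shares $v_{k,g}$. The state of the machine at the start of phase $k$ is then fixed. Each inner answer is a function of one share, and outer answers do not depend on the shares. So phase $k$ is a strategy for the summation game, and each of its queries hits $p_k$ with probability at most $2^{1-d}$.

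There are at most $WKt$ queries. By (3) and a union bound, the following hold together with probability at least $0.9$:

- the event $\mathcal E$ occurs;
- for every $k$, every query of phase $k$ is $k$-quiet;
- the output satisfies $u_K(\hat x)<\delta$.

By Step 3 and induction over the slots, the true run then coincides with the hybrid run. By (8), it fails. Hence the algorithm fails with probability at least $0.9$ on some admissible instance.

*Step 5: a convex outer function.* Adding a multiple of $\|\xi\|^2$ to $F$ would make its gradient of order $R$. We therefore first embed the ball in a unit sphere, using random Fourier features (Rahimi and Recht 2007). Let $M=\lceil CD^4\rceil$, draw independent $a_1,\dots,a_M\sim N(0,I_D)$, and put

$$
\Psi(\xi)=M^{-1/2}\big(\cos\langle a_i,\xi\rangle,\ \sin\langle a_i,\xi\rangle\big)_{i\le M}.
$$

With positive probability, the following hold for all $v$:

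$$
\operatorname{avg}_i\langle a_i,v\rangle^2\ge\tfrac12\|v\|^2,\qquad \operatorname{avg}_i\langle a_i,v\rangle^4\le4\|v\|^4,
$$

$$
\operatorname{avg}_i\cos\langle a_i,v\rangle\le0.8\quad\text{if }1\le\|v\|\le2R.
$$

The first two bounds follow from Chebyshev's inequality, because the empirical second and fourth moment tensors have mean squared Frobenius error $O(D^4/M)$. For the third, the mean is at most $e^{-1/2}<0.61$, and the average is $2$-Lipschitz in $v$. Apply Hoeffding's inequality on a $0.05$-net of size $(CR)^D$, noting that $R\le D$.

Fix such $a_i$. Then $\|\Psi\|=1$, the map $\Psi$ is $2$-Lipschitz and $2$-smooth, and its Jacobian $J$ satisfies $J^TJ\succeq\frac12I$. Using $2-2\cos z\ge z^2-z^4/12$ at distances up to one, we also obtain

$$
\|\Psi(\xi)-\Psi(\xi')\|\ge\tfrac13\min\{1,\|\xi-\xi'\|\}\qquad(\|\xi\|,\|\xi'\|\le R). \tag{9}
$$

We now transfer $E_k$ to the feature space. At a point $(\Psi(\xi),p)$ with $\|\xi\|\le R$, prescribe the value $E_k(\xi,p)$ and the gradient $\big(J(J^TJ)^{-1}\nabla_\xi E_k,\ \nabla_pE_k\big)$. At a point $(y,p)$ with $\|y\|\ge2$ or $p\notin\operatorname{int}B_k$, prescribe zero value and zero gradient. The two prescriptions agree where they overlap.

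The hypotheses of Lemma 9 hold with $L=O(1)$. They are trivial for two points of the second kind, and the other pairs fall into three cases.

- For points at distance at least $1/3$, they follow because the prescribed values and gradients are bounded.
- For closer points of the first kind, (9) makes their distance comparable to that of their preimages. Taylor's theorem for $E_k$ and $\Psi$ then applies.
- For $(\Psi(\xi),p)$ and $(y',p')$ with $p'\notin\operatorname{int}B_k$, both $E_k$ and $\nabla E_k$ vanish at $(\xi,p')$. The value and gradient at the first point are therefore $O(\|p-p'\|^2)$ and $O(\|p-p'\|)$.

We obtain a $C$-smooth function $\tilde E_k$ supported in $B(0,2)\times B_k$, which is hence also $C$-Lipschitz. It depends only on $w_1,\dots,w_k$ and $p_k$. If these variables violate their conditions in $\mathcal E$, set $\tilde E_k=0$.

On $\mathcal E$ the supports are disjoint, so $\sum_k\tilde E_k$ is $C_1$-smooth for an absolute constant $C_1$. Let $H$ be the convex radial Huber function that equals $\frac12\|\cdot\|^2$ on $B(0,5)$. The supports lie in the interior of this ball, so

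$$
F(y,s,p)=s+\sum_k\tilde E_k(y,p)+C_1H(y,p)
$$

is convex, $C$-Lipschitz and $C$-smooth.

In $G_j$, replace the first block by $\Psi(x_{[D]})$, and subtract $\frac{C_1}2\big(1+\nu\sum_k\omega_k^2\big)$ from $s(x)$. The blocks fit because $d_2\ge Cd_1^4$. On $X$, the objective changes by

$$
\frac{C_1}2\sum_k\omega_k(u)^2\big(\|p_k\|^2-\nu\big).
$$

For $c_1$ small enough, this term is $\mu/2$-smooth and at most $\eta^2/4$ in absolute value. So the strong convexity and the gap in (8) are at worst halved. Choose $C_0$ to cover this instance as well. Steps 3 and 4 apply unchanged. ∎

**Proof of Lemma 5.** Suppose a guess is made after at most $m/2$ shares have been read, possibly adaptively. Given what has been read, the other shares are still independent Gaussians. The key is then $1/(8m)$-spread. By Lemma 8, the guess hits with probability at most $(8e\,2^{-22})^{d/2}\le4^{-d}$. This proves the first statement, since at most $W(t-1)$ answers precede any guess.

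For the second statement, fix the random coins, a worker and a slot. For each string of $\beta(t-1)$ bits, simulate this worker alone, answering its memory reads with successive bits of the string. Each simulation reads at most $t-1\le m/2$ shares before its guess, so it hits with probability at most $4^{-d}$. The true guess is one of these at most $2^d$ simulated guesses. A union bound completes the proof. ∎

**Proof of Theorem 1 and Corollary 1.** Lemmas 2 and 3 give correctness. An average of batch size $b$ takes $\tilde O(b/W+\lceil\theta\rceil)$ slots when shared, and $O(b)$ slots when the leader computes it alone. If $m=\lceil\theta\rceil<n$, Lemma 1 bounds the time by

$$
\tilde O\big(Q(n)/W+K_m\lceil\theta\rceil+Q(m)\big)=\tilde O\big(Q(n)/W+Q(m)\big).
$$

If $m=n$, the time is $\tilde O(Q(n))$.

For the lower bound, apply Lemmas 4 and 5 twice. The choice $m=n$ and $t=1+\lfloor n/(2W)\rfloor$ gives $\Omega(Q(n)/W)$. The choice $m=m_\theta$ and $t=1+\lfloor\min\{m/2,d/\beta\}\rfloor\ge m/6$ gives $\Omega(Q(m_\theta))$. The corollary follows by comparison with $W=1$. ∎

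## Appendix C: Analysis for Section 4.2

**Proof of Lemma 6.** Fix the random coins, a worker $g_0$ and a slot. Let $\mathcal T$ be the sequence of bits exchanged before this slot. The master's decisions are functions of the earlier bits, so $\mathcal T$ takes at most $2^{Wd}$ values. The values of probability below $2^{-(W+1)d}$ have total probability at most $2^{-d}$.

Fix any other value. The bits sent by a worker depend only on its own share and on the earlier transcript. So the set of shares that produce this value is a product $\prod_gA_g$. Conditional on it, the shares remain independent, and

$$
\sum_g\log_2\frac1{\Pr(v_g\in A_g)}\le(W+1)d\le3(W-1)d .
$$

Hence at least $(W-1)/2\ge W/4$ workers $g\ne g_0$ have $\Pr(v_g\in A_g)\ge2^{-6d}$. For each of them, $\lambda_gv_g$ is conditionally $2^{-12}\lambda_g^2$-spread, and therefore $2^{-14}W^{-2}$-spread. By Lemma 8, their sum is $2^{-16}/(eW)$-spread.

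Now condition also on all the other shares, including $v_{g_0}$. This fixes the guess. By Lemma 8, it hits with probability at most $(e^22^{-6})^{d/2}\le2^{-d}$. Adding the probability of the discarded transcripts gives $2^{1-d}$. ∎

**Proof of Theorem 2.** By a Chernoff bound, with probability at least $0.9$, every sampled batch of size $b$ places $\tilde O(1+b/W)$ indices in each block. An average involves at most $\min\{b,W\}$ workers, so it takes

$$
\tilde O\big(1+b/W+\theta\min\{b,W\}\big)
$$

slots. Apply Lemma 1 with $m=W$. Levels 0 and 1 take $\tilde O\big(K_W+Q(n)/W+\theta WK_W\big)$ slots. Level 2 takes $\tilde O\big(\sqrt\kappa+Q(W)/W+\theta Q(W)\big)$ slots. With Lemmas 2 and 3, this proves the upper bound with success probability at least $0.8$.

For the lower bound, Lemmas 4 and 5 give $\Omega(Q(n)/W)$ as before. With $m=t=1$ they give $\Omega(\sqrt\kappa)$. Lemmas 4 and 6, with $m=W$ and $t=1+\lfloor Wd/\beta\rfloor\ge\theta W/3$, give $\Omega(\theta Q(W))$. ∎

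**Proof of Corollary 2.** The preceding count shows that NAVR-Distributed sends $\tilde O(Q(W))$ vectors.

For the lower bound, take $m=W$ in the proof of Lemma 4, and define the phases by bits. A query belongs to phase $k$ if the number of bits exchanged before it lies in $[(k-1)Wd,\,kWd)$. Label a query by its worker, by the number of preceding bits, and by its position among that worker's queries since the last bit. There are at most $KW^2dN_q$ labels.

The proof of Lemma 6 applies to each label, because it lets every worker use its share freely. Step 4, with a union bound over the labels, shows that an algorithm exchanging fewer than $KWd$ bits fails. Finally, $KWd=\Omega(d_2Q(W))$. ∎
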